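# Optimal Distributed Inner-Product Estimation for Gaussian Continuous-Variable States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed inner-product estimation (DIPE), two platforms estimate $\operatorname{Tr}(\rho\sigma)$ without exchanging quantum systems. For $M$-mode Gaussian states with mean energy at most $E$ per mode, Tang, Zheng, Yu and Zhang reached accuracy $\epsilon$ with $O(\epsilon^{-2}[(4ME+2M)\log(2M/\epsilon)]^{2M})$ local homodyne measurements at shared random phases. We prove that $O(M^2E^2/\epsilon^2)$ measurements of the same kind suffice. For $M\ge5$, this is optimal among all nonadaptive single-copy Gaussian measurements. We also determine the cost for stronger measurements, up to an additive term of roughly $M\log\log(ME)$. It is $\Theta(M/\epsilon^2)$ for adaptive Gaussian measurements and $\Theta(1/\epsilon^2+M/\epsilon)$ for arbitrary local operations and classical communication. In all three settings, comparing two Gaussian states is cheaper than learning them.

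## I. Introduction

Gaussian states are the standard multimode resource of continuous-variable (CV) quantum information [1]. When two distant devices are meant to produce the same such state, their outputs must be compared by local operations and classical communication (LOCC). How many copies does the comparison consume, and how does the answer depend on the detectors?

DIPE formalizes the comparison as estimation of $f=\operatorname{Tr}(\rho\sigma)$ [2,3]. Its cost in finite dimensions was determined by Anshu, Landau and Liu [3]. For general energy-constrained CV states, the known protocols are exponential in $M$ [4,5], and an exponential lower bound has been announced [6]. For Gaussian states, Tang et al. [4] proved the homodyne bound quoted in the abstract. Optimizing the shot number in their Bernstein bound lowers the exponent from $2M$ to $3M/2$. Polynomial bounds follow from Gaussian-state tomography [7–10], but these use heterodyne, adaptive or collective measurements, and they pay for learning both states in trace distance.

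Here we replace the Gaussian-state theorem of Ref. [4] by an optimal bound in the same measurement model, and then treat two stronger models. The table lists orders of magnitude at constant confidence. Its last two rows omit additive terms that are doubly logarithmic in the energy.

| Measurements | Earlier upper bound | This work | Matching lower bound |
|---|---|---|---|
| Local homodyne, shared random phases | exponential in $M$ [4] | $M^2E^2/\epsilon^2$ | $M\ge5$ |
| Heterodyne | $M^3E^2/\epsilon^2$ [7,9] | $M^2E^2/\epsilon^2$ | $M\ge5$ |
| Adaptive Gaussian | $M^3/\epsilon^2$ [7,8] | $M/\epsilon^2$ | all $M$ |
| Arbitrary LOCC | $M^2/\epsilon^2$ [10] | $1/\epsilon^2+M/\epsilon$ | all $M$ |

The states may be mixed, displaced and entangled across modes. For one mode, a nearly linear energy dependence is already available from homodyne combined with heterodyne detection [8]. We do not address the non-Gaussian bound of Ref. [4].

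Sec. II reduces the task to a classical estimation problem. Sec. III constructs the homodyne estimator. Sec. IV gives the sample complexities, and Sec. V concludes. The longer proofs are in the appendices.

## II. Homodyne Access to Gaussian Overlap

We use the conventions of Ref. [4]. The symplectic form is $\Omega$, and a Gaussian state $\tau$ has Wigner density $\mathcal N(\mathbf d_\tau,\Gamma_\tau/2)$, with $\Gamma=I$ for the vacuum. Throughout, $\rho$ and $\sigma$ are Gaussian with mean total photon number at most $ME$, where $E\ge1$. Define

$$
S=\frac{\Gamma_\rho+\Gamma_\sigma}{2},\qquad \mathbf d=\mathbf d_\rho-\mathbf d_\sigma,\qquad D=\det S,\qquad q=\mathbf d^{\mathsf T}S^{-1}\mathbf d .
$$

Then $\operatorname{Tr}S\le\Lambda:=4ME+2M$. The letters $C,c$ denote universal positive constants that may change between occurrences. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms, and set

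$$
\|H\|_A=\|A^{-1/2}HA^{-1/2}\|_2,\qquad A^\circ=\Omega A\Omega^{\mathsf T}.
$$

By Williamson's theorem [1], each $A\succ0$ satisfies $FAF^{\mathsf T}=\bigoplus_j\nu_jI_2$ for some symplectic $F$. The eigenvalues of $AA^\circ$ are the $\nu_j^2$, each occurring twice. The quantity $\nu(A):=\max_j\nu_j=\|A^{1/2}\Omega A^{1/2}\|$ is monotone and homogeneous in $A$.

We call $A$ *physical* if $A+i\Omega\succeq0$. Equivalently, all $\nu_j\ge1$, or $A^{-1}\preceq A^\circ$. By convexity, $S$ is physical. Since $\sum_j(x_j-1)\le\prod_jx_j-1$ for $x_j\ge1$, every physical $A$ obeys

$$
\operatorname{Tr}A^{-1}\le\operatorname{Tr}A,\qquad \nu(A)\le\sqrt{\det A},\qquad \sum_j(\nu_j^p-1)\le(\det A)^{p/2}-1\quad(p=1,2). \tag{1}
$$

The overlap is $(2\pi)^M$ times the density at zero of the difference of two independent Wigner samples. This gives the standard formula

$$
f=D^{-1/2}e^{-q/2}. \tag{2}
$$

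**Lemma 1 (Stability of the Overlap).** Suppose $|\log(\widetilde D/D)|\le\eta$ and $|\widetilde q-q|\le\eta(1+q)$, where $\eta\le1/2$. Then $\widetilde f=\widetilde D^{-1/2}e^{-\widetilde q/2}$ satisfies $|\widetilde f-f|\le2\eta/\sqrt D$.

*Proof.* We have $|\log(\widetilde f/f)|\le x:=\eta(1+q/2)$. Hence

$$
|\widetilde f-f|\le fxe^x\le\eta D^{-1/2}(1+q/2)e^{1/2-q/4}\le2\eta D^{-1/2}. \qquad\square
$$

For a phase setting $\boldsymbol\theta\in[0,\pi)^M$, let $\Pi_{\boldsymbol\theta}$ be the $M\times2M$ matrix whose $\ell$th row is $(\cos\theta_\ell,\sin\theta_\ell)$ on mode $\ell$ and zero elsewhere. If the platforms obtain outcomes $\mathbf x,\mathbf y$ at this setting, then

$$
\mathbf z=\mathbf x-\mathbf y\sim\mathcal N(\Pi_{\boldsymbol\theta}\mathbf d,\ \Pi_{\boldsymbol\theta}S\Pi_{\boldsymbol\theta}^{\mathsf T}).
$$

We estimate $D$ and $q$ from these differences, so no phase-space truncation is needed.

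## III. Estimation Protocol

The determinant is sensitive to the small eigenvalues of $S$, while most homodyne outcomes are dominated by the large ones. We therefore weight the data. The weights depend on earlier outcomes, but they enter only in post-processing.

**Information in Random Phases.** For a weight matrix $V\succ0$ and uniform $\boldsymbol\theta$, define

$$
Q_{\boldsymbol\theta}=\Pi_{\boldsymbol\theta}^{\mathsf T}(\Pi_{\boldsymbol\theta}V\Pi_{\boldsymbol\theta}^{\mathsf T})^{-1}\Pi_{\boldsymbol\theta},\qquad
\overline Q=\mathbb E\,Q_{\boldsymbol\theta},\qquad
\mathcal F(H)=\mathbb E\,Q_{\boldsymbol\theta}HQ_{\boldsymbol\theta},\qquad
V_+=V+\nu(V)I .
$$

The map $\mathcal F$ acts on real symmetric matrices.

**Lemma 2 (Information Inequality).** We have $\overline Q\succeq V_+^{-1}$, and for every symmetric $H$,

$$
\operatorname{Tr}[H\mathcal F(H)]\ge\operatorname{Tr}(HV_+^{-1}HV_+^{-1}).
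$$

The proof is in Appendix A. At a pure state, the lemma says that random local homodyne detection has at least the Fisher information of heterodyne detection for all Gaussian parameters. Related comparisons of the two detectors appear in Refs. [11,12]. Inverting the inequality gives

$$
\operatorname{Tr}[H\mathcal F^{-1}(H)]\le\operatorname{Tr}(HV_+HV_+). \tag{3}
$$

**Weighted Moment Estimators.** A *batch* consists of $N$ independent uniform settings, with two shots per platform at each. Let $\mathbf z_i^{(1)},\mathbf z_i^{(2)}$ be the differences at setting $i$, and put $\mathbf u_i=\Pi_i^{\mathsf T}(\mathbf z_i^{(1)}-\mathbf z_i^{(2)})/\sqrt2$. For a symmetric centering matrix $S_0\preceq V$, define

$$
\widetilde S(V,S_0)=S_0+\frac1N\sum_{i=1}^N\mathcal F^{-1}\big(Q_i(\mathbf u_i\mathbf u_i^{\mathsf T}-S_0)Q_i\big),\qquad
\widetilde{\mathbf d}(V)=\frac1N\sum_{i=1}^N\overline Q^{-1}Q_i\Pi_i^{\mathsf T}\mathbf z_i^{(1)} .
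$$

**Lemma 3 (Unbiasedness and Variance).** These estimators are unbiased for $S$ and $\mathbf d$. Let $a=\|S-S_0\|_V$ and $g(A)=\operatorname{Tr}(A^{-1}V_+)$. For every $A\succ0$,

$$
\mathbb E\|\widetilde S-S\|_A^2\le\frac{3(1+a)^2g(A)^2}{N},\qquad
\mathbb E\big[\operatorname{Tr}S^{-1}(\widetilde S-S)\big]^2\le\frac{3(1+a)^2g(S)^2}{N}, \tag{4}
$$

$$
\mathbb E|S^{-1/2}(\widetilde{\mathbf d}-\mathbf d)|^2\le\frac{(1+a)(1+q)g(S)}{N},\qquad
\mathbb E\|\widetilde S(I,0)-S\|_2^2\le\frac{48\Lambda^2}{N}. \tag{5}
$$

*Proof.* We may write $Q\mathbf u=QX$, where $X\sim\mathcal N(0,S)$ is independent of $\boldsymbol\theta$. Likewise, $Q\Pi^{\mathsf T}\mathbf z^{(1)}$ is distributed as $Q(X+\mathbf d)$. Unbiasedness follows. Note that $QVQ=Q$, so $Q^{1/2}VQ^{1/2}\preceq I$. Also $S\preceq(1+a)V$.

Fix a symmetric $H$, and set $K=Q^{1/2}\mathcal F^{-1}(H)Q^{1/2}$. Then $\operatorname{Tr}[H(\widetilde S-S_0)]$ is an average of $N$ independent copies of

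$$
\operatorname{Tr}\big[KQ^{1/2}(XX^{\mathsf T}-S_0)Q^{1/2}\big].
$$

Given $\boldsymbol\theta$, this variable has variance at most $2(1+a)^2\|K\|_2^2$ and mean at most $a\|K\|_2$ in absolute value. Since $\mathbb E\|K\|_2^2=\operatorname{Tr}[H\mathcal F^{-1}(H)]$, Eq. (3) gives

$$
\operatorname{Var}\operatorname{Tr}(H\widetilde S)\le\frac{3(1+a)^2}{N}\operatorname{Tr}(HV_+HV_+).
$$

Taking $H=S^{-1}$ proves the second bound in Eq. (4). For the first, use an eigenbasis of $A^{-1/2}V_+A^{-1/2}$, with eigenvalues $b_j$. The $(j,k)$ entry of $A^{-1/2}\widetilde SA^{-1/2}$ has variance at most $3(1+a)^2b_jb_k/N$, and we sum over $j,k$.

Next, $S+\mathbf d\mathbf d^{\mathsf T}\preceq(1+q)(1+a)V$. Each summand of $\widetilde{\mathbf d}$ therefore has second-moment matrix at most $(1+q)(1+a)\overline Q^{-1}$, and $\overline Q^{-1}\preceq V_+$.

Finally, for $V=I$, Eq. (3) gives $\|\mathcal F^{-1}\|\le4$. Each summand of $\widetilde S(I,0)$ has Hilbert–Schmidt norm at most $4|X|^2$, and $\mathbb E|X|^4\le3\Lambda^2$. $\square$

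**Choice of Weights.** With $N$ of order $\Lambda^2$, the unweighted estimator has constant absolute error, although $S$ may have eigenvalues of order $1/\Lambda$. However, $f\ge\epsilon$ forces $D\le\epsilon^{-2}$. Together with the uncertainty relation, this lets the large eigenvalues control the small ones. Ref. [9] exploits a related effect for pure states. We need the following mixed-state version, proved in Appendix B.

**Lemma 4 (Weights from a Coarse Estimate).** Let $\beta\ge1$, let $S_0$ be physical with $\det S_0\le\beta^2$, and define

$$
V=S_0+\beta^2(\beta I+S_0^\circ)^{-1}. \tag{6}
$$

Then $S_0\preceq V\preceq S_0+\beta I$ and $\nu(V)\le2\beta$. Moreover, every physical $S$ with $\det S\le\beta^2$ and $\|S-S_0\|_2\le1$ satisfies $\|S-S_0\|_V\le80$.

**Algorithm 1 (Homodyne Estimator for Gaussian States).** Collect three independent batches, and set $\beta=1/\epsilon$.

1. From batch 1, compute $\widetilde S_1=\widetilde S(I,0)$. Consider the compact set of physical $S_0$ with $\det S_0\le\beta^2$ and $\|S_0-\widetilde S_1\|_2\le1/2$. If it is empty, return $0$. Otherwise take its lexicographically first element and define $V$ by Eq. (6).
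2. From batch 2, compute $\widetilde S_2=\widetilde S(V,S_0)$. If $\|\widetilde S_2-S_0\|_V>81$, return $0$.
3. From batch 3, compute $\widetilde S_3=\widetilde S(\widetilde S_2,\widetilde S_2)$ and $\widetilde{\mathbf d}=\widetilde{\mathbf d}(\widetilde S_2)$. Return Eq. (2) evaluated at $(\widetilde S_3,\widetilde{\mathbf d})$.

Here and in later protocols, we return $0$ if a matrix or number that must be positive fails to be so.

## IV. Sample Complexity under Different Measurement Assumptions

A protocol *succeeds* if $\Pr(|\widetilde f-f|\le\epsilon)\ge1-\delta$ for all allowed $\rho,\sigma$. Its total copy budget is $T_{\rm tot}$. The upper bounds hold for all $0<\epsilon,\delta<1$. It suffices to prove them with success probability $3/4$ and then take the median of $O(\log(2/\delta))$ runs. The lower bounds, proved in Appendix D, assume $\delta\le1/8$ and $\epsilon\le\epsilon_0$ for a universal $\epsilon_0>0$.

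### A. Local Homodyne Measurements

**Theorem 1 (Optimal Homodyne Complexity).** For every $M\ge1$, local homodyne detection at shared, independent, uniform phases succeeds with

$$
T_{\rm tot}\le C\,\frac{M^2E^2}{\epsilon^2}\log\frac2\delta .
$$

For $M\ge5$, every successful protocol using nonadaptive single-copy Gaussian measurements has $T_{\rm tot}\ge cM^2E^2\epsilon^{-2}\log(2/\delta)$.

*Proof of the upper bound.* Run Algorithm 1 with $N=\lceil C\Lambda^2/\epsilon^2\rceil$. It uses $12N$ copies, and $\Lambda\le6ME$. Put $\gamma=10^{-5}$. We apply Markov's inequality to Lemma 3 six times, each time conditionally on the earlier batches. For large $C$, the total failure probability is at most $1/4$.

*Batch 1.* Eq. (5) gives $\|\widetilde S_1-S\|_2\le1/2$. If the algorithm stops here, then $D>\beta^2$, so $f<\epsilon$ and the output is correct. Otherwise $\|S-S_0\|_2\le1$.

*Batch 2.* Lemma 4 gives $V_+\preceq S+4\beta I$. By Eq. (1), $\operatorname{Tr}S^{-1}\le\Lambda$ and $\operatorname{Tr}V^{-1}\le\operatorname{Tr}S_0\le2\Lambda$. Hence $g(S),g(V)\le5\beta\Lambda$. With $a=\|S-S_0\|_V$, Eq. (4) yields

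$$
\|\widetilde S_2-S\|_V\le\gamma(1+a),\qquad \|\widetilde S_2-S\|_S\le\gamma(1+a).
$$

If the test in step 2 returns $0$, then $a>80$. Lemma 4 then implies $D>\beta^2$, so the output is correct. Otherwise $a\le81+\gamma(1+a)$, and thus $a\le82$. In that case $\|\widetilde S_2-S\|_S\le1/10$. Also $S\preceq83V$, so $\nu(S)\le166\beta$.

*Batch 3.* The weight and center are now $\widetilde S_2$. For this choice, $a\le1/9$ and $g(S)\le1.1[2M+\nu(S)\Lambda]\le3\nu(S)\Lambda$. Set $\eta=\gamma\epsilon\nu(S)\le166\gamma$. Eqs. (4) and (5) give

$$
\|\widetilde S_3-S\|_S\le\eta,\qquad |\operatorname{Tr}S^{-1}(\widetilde S_3-S)|\le\eta,\qquad |S^{-1/2}(\widetilde{\mathbf d}-\mathbf d)|\le\eta\sqrt{1+q}.
$$

Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, we obtain $|\log(\det\widetilde S_3/D)|\le2\eta$. Replacing $\mathbf d$ by $\widetilde{\mathbf d}$ changes $q$ by at most $3\eta(1+q)$. Replacing $S$ by $\widetilde S_3$ changes it by at most a further $4\eta(1+q)$. Lemma 1 and Eq. (1) now give

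$$
|\widetilde f-f|\le14\gamma\epsilon\,\frac{\nu(S)}{\sqrt D}\le\epsilon. \qquad\square
$$

The last line explains why no purity assumption is needed. Mixedness increases the relative error by the factor $\nu(S)$, but it reduces the overlap by at least the same factor.

### B. Adaptive Gaussian Measurements

If both platforms use heterodyne detection, the difference of their outcomes is $\mathcal N(\mathbf d,S+I)$. Even at $S=I$, the plug-in estimate of $\log D$ from $N$ samples has bias of order $M^2/N$. Without the added noise $I$, the bias is known exactly and can be subtracted [13]. In the presence of noise, we instead estimate the polynomial $D$ without bias.

The construction combines Hoeffding's decomposition [14] with the multiaffine structure of determinants of rank-one sums, familiar from Ref. [15]. Let $e_k$ denote the $k$th elementary symmetric polynomial of the eigenvalues of a matrix.

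**Lemma 5 (Unbiased Determinant Estimator).** Let $\mathbf z_1,\dots,\mathbf z_N\sim\mathcal N(\mathbf m,S+I)$ be independent. Put $A=S+\mathbf m\mathbf m^{\mathsf T}$, $W=\sum_i\mathbf z_i\mathbf z_i^{\mathsf T}$ and $v=\operatorname{Tr}[(I+S^{-1})^2]$. For $N\ge8v$, the estimator

$$
\widetilde D=\sum_{k=0}^{2M}(-1)^k\frac{(N-k)!}{N!}\,e_k(W)
$$

satisfies $\widetilde D/\det A=1+\sum_{k=1}^{2M}U_k$. The $U_k$ are centered and uncorrelated, with

$$
U_1=\operatorname{Tr}[A^{-1}(W/N-A-I)],\qquad \mathbb E\,U_k^2\le(4v/N)^k .
$$

To make $v$ small, we apply the unsqueezing procedure of Bittel et al. [7] to $S$. A Gaussian unitary applied on both platforms preserves $D$ and $q$, and maps $S$ to $FSF^{\mathsf T}$.

**Lemma 6 (Unsqueezing, after Ref. [7]).** Let $s_1\ge\dots\ge s_{2M}$ be the eigenvalues of $S^{-1}$. Using $\ell$ rounds of $O(M+\log\ell)$ heterodyne measurements, the platforms find, with probability at least $0.99$, a common Gaussian unitary after which the $j$th eigenvalue is at most $4s_j^{2^{-\ell}}$.

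Both lemmas are proved in Appendix C. For $x\ge3$, define

$$
\ell(x)=\lceil1+\log_2\log_2x\rceil,\qquad J(x)=\ell(x)\,[M+\log\ell(x)].
$$

**Theorem 2 (Complexity with Gaussian Measurements).** Adaptive single-copy Gaussian measurements succeed with

$$
T_{\rm tot}\le C\left[\frac M{\epsilon^2}+J(1+2E)\right]\log\frac2\delta .
$$

Every successful Gaussian protocol, even an adaptive one acting jointly on all copies of both states, has $T_{\rm tot}\ge cM\epsilon^{-2}\log(2/\delta)$.

*Proof of the upper bound.* By Eq. (1), the average of the $s_j$ is at most $1+2E$. After $\ell=\ell(1+2E)$ rounds, Lemma 6 and concavity give

$$
\operatorname{Tr}S^{-2}\le32M(1+2E)^{2^{1-\ell}}\le64M .
$$

Thus $v=O(M)$. Take $N=\lceil CM/\epsilon^2\rceil$ and apply Lemma 5 twice. Centered samples $(\mathbf z-\mathbf z')/\sqrt2$ give an estimate $\widetilde D$ of $D$. Uncentered samples give an estimate $\widetilde D_+$ of $\det(S+\mathbf d\mathbf d^{\mathsf T})=D(1+q)$.

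By Chebyshev's inequality, both relative errors are at most $\epsilon/10$ with probability at least $0.9$. Lemma 1 then applies with $\widetilde q=\widetilde D_+/\widetilde D-1$ and $\eta=\epsilon/4$. $\square$

Without unsqueezing, $v\le4\Lambda^2$. The same explicit estimator therefore attains the rate of Theorem 1 with plain heterodyne detection.

### C. Arbitrary Local Measurements

The cost $M/\epsilon^2$ comes from the term $U_1$. In a suitable frame, its dominant part is the error in estimating the total photon number, which photon counting measures far more accurately.

**Theorem 3 (Complexity under LOCC).** Local Gaussian operations and photon counting succeed with

$$
T_{\rm tot}\le C\left[\frac1{\epsilon^2}+\frac M\epsilon+J(\Lambda)\right]\log\frac2\delta .
$$

Every successful LOCC protocol has $T_{\rm tot}\ge c(\epsilon^{-2}+M/\epsilon)$. This holds even for pure Gaussian states, with collective local measurements and unlimited classical interaction.

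The upper bound is proved in Appendix C. When $\epsilon\le1/\ell(\Lambda)$, the $J$ terms in Theorems 2 and 3 are absorbed by the other terms. Both theorems are then tight at constant confidence.

## V. Conclusion

Local homodyne detection at shared random phases estimates Gaussian overlaps with $O(M^2E^2/\epsilon^2)$ copies. For $M\ge5$, no nonadaptive single-copy Gaussian scheme does better. Adaptivity removes almost all the energy dependence, and photon counting reaches the LOCC limit.

The optimal nonadaptive energy dependence for $M\le4$ is not settled here, nor is the necessity of the $J$ terms. We also make no claim about the classical running time of Algorithm 1, whose first step is a nonconvex feasibility problem.

## Appendix A: Information Inequality

We prove Lemma 2 by changing the detector on one mode at a time. Let $\nu=\nu(V)$ and $X\sim\mathcal N(0,V)$. To an observation $Y=LX+\xi$ with independent Gaussian noise $\xi$, associate the matrix $Q=L^{\mathsf T}\operatorname{Cov}(Y)^{-1}L$.

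Each mode is observed in one of two ways. The *sharp* observation is $\mathbf e_\theta^{\mathsf T}X_\ell$, where $\mathbf e_\theta=(\cos\theta,\sin\theta)^{\mathsf T}$. The *noisy* observation is $X_\ell+\mathcal N(0,\nu I_2)$. Observing every mode sharply gives $Q_{\boldsymbol\theta}$, and observing every mode noisily gives $V_+^{-1}$.

It therefore suffices to fix the observations of all modes except mode $k$ and prove the following. Switching mode $k$ from noisy to sharp, at a uniform phase, decreases neither $\mathbb E\,Q$ nor $\mathbb E\operatorname{Tr}(HQHQ)$.

**Reduction to One Mode.** Let $Q_-$ correspond to the observations of the other modes, and let $\Sigma$ be the conditional covariance of $X_k=P_kX$ given those observations. Block inversion gives

$$
Q=Q_-+U^{\mathsf T}KU,\qquad U=P_k(I-VQ_-).
$$

Here $K=(\Sigma+\nu I)^{-1}$ in the noisy case, and $K=K_\theta:=\mathbf e_\theta\mathbf e_\theta^{\mathsf T}/(\mathbf e_\theta^{\mathsf T}\Sigma\mathbf e_\theta)$ in the sharp case. With $h=UHU^{\mathsf T}$,

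$$
\operatorname{Tr}(HQHQ)=\operatorname{Tr}(HQ_-HQ_-)+2\operatorname{Tr}(K\,UHQ_-HU^{\mathsf T})+\operatorname{Tr}(hKhK).
$$

The last two terms are monotone in $K\succeq0$. Writing $\overline K=\mathbb E K_\theta$, it remains to prove

$$
\overline K\succeq(\Sigma+\nu I)^{-1},\qquad \mathbb E\operatorname{Tr}(hK_\theta hK_\theta)\ge\operatorname{Tr}(h\overline Kh\overline K). \tag{A1}
$$

**Conditional Covariance.** Williamson's theorem gives $V\preceq\nu\Gamma_0$ for the covariance matrix $\Gamma_0$ of a pure state. Schur complements are monotone and homogeneous. Hence $\Sigma\preceq\nu\Sigma_0$, where $\Sigma_0$ is the covariance matrix of mode $k$ after the other modes of that pure state undergo the corresponding homodyne or heterodyne measurements [1]. These rank-one measurements leave a pure state, so $\det\Sigma_0=1$. Therefore $\sqrt{\det\Sigma}\le\nu$.

**Phase Average.** Rotate so that $\Sigma=\operatorname{diag}(s_1^2,s_2^2)$ with $s_1,s_2>0$, and put $\kappa=(s_1-s_2)/(s_1+s_2)$. For $w\in\mathbb C$, let

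$$
R_w=\begin{pmatrix}\operatorname{Re}w&\operatorname{Im}w\\ \operatorname{Im}w&-\operatorname{Re}w\end{pmatrix}.
$$

Viewed as a complex number, $\Sigma^{1/2}\mathbf e_\theta$ is a positive multiple of $e^{i\theta}+\kappa e^{-i\theta}$. The projector onto this vector is

$$
\Sigma^{1/2}K_\theta\Sigma^{1/2}=\tfrac12(I+R_w),\qquad w=\frac{e^{2i\theta}+\kappa}{1+\kappa e^{2i\theta}} .
$$

The mean-value property of holomorphic functions gives $\mathbb Ew=\kappa$ and $\mathbb E(w-\kappa)^2=0$. The first identity yields $\overline K=(\Sigma+\sqrt{\det\Sigma}\,I)^{-1}$, which proves the first part of Eq. (A1).

For the second part, write $\Sigma^{-1/2}h\Sigma^{-1/2}=\alpha I+R_b$ and $u=w-\kappa$. The difference between its two sides is

$$
\tfrac14\mathbb E\operatorname{Tr}\big[\big((\alpha I+R_b)R_u\big)^2\big]
=\tfrac12\mathbb E\big[\alpha^2|u|^2+\operatorname{Re}(\bar b^2u^2)\big]
=\tfrac12\alpha^2\,\mathbb E|u|^2\ge0. \qquad\square
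$$

## Appendix B: Weights from a Coarse Estimate

We prove Lemma 4. Put $Y=S_0^\circ$ and $K=\beta^2(\beta I+Y)^{-1}$, so that $V=S_0+K$ and $0\prec K\preceq\beta I$.

**Symplectic Norm.** With $L=[S_0^{1/2}\ \ K^{1/2}]$, we have $V=LL^{\mathsf T}$ and $\nu(V)=\|L^{\mathsf T}\Omega L\|$. Each of the four blocks of $L^{\mathsf T}\Omega L$ has norm at most $\beta$, because

$$
\nu(S_0)\le\beta,\qquad \|K\|\le\beta,\qquad \|S_0^{1/2}\Omega K^{1/2}\|^2=\|KY\|\le\beta^2 .
$$

Thus $\nu(V)\le2\beta$.

**Consequence of the Determinant Bounds.** Let $\Delta=S-S_0$, $G=Y^{1/2}SY^{1/2}$ and $G_0=Y^{1/2}S_0Y^{1/2}$. Then

$$
2\operatorname{Tr}G=\operatorname{Tr}(SS^\circ)+\operatorname{Tr}(S_0S_0^\circ)-\operatorname{Tr}(\Delta\Delta^\circ).
$$

By Eq. (1), each of the first two terms is at most $2M+2\beta^2-2$. The last has absolute value at most $1$. Hence $\operatorname{Tr}G\le2M+2\beta^2$.

Since $\det G\ge1$, the arithmetic–geometric mean inequality gives $\operatorname{Tr}G^{1/2}\ge2M$. It follows that

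$$
\|G^{1/2}-I\|_2^2\le\operatorname{Tr}G-2M\le2\beta^2,\qquad
\|G-I\|_2\le\sqrt2\beta\,(2+\sqrt2\beta)\le6\beta^2. \tag{B1}
$$

The same bounds hold for $G_0$.

**Spectral Splitting.** Let $P$ be the spectral projector of $Y$ onto $(\beta,\infty)$, and let $P^\perp=I-P$. From $V^{-1}\preceq\beta^{-2}(\beta I+Y)$ and $V^{-1}\preceq S_0^{-1}\preceq Y$, we obtain

$$
\|V^{-1/2}P^\perp\|^2\le\frac2\beta,\qquad \|V^{-1/2}PY^{-1/2}\|^2\le\frac2{\beta^2},\qquad \|Y^{-1/2}V^{-1/2}\|\le1 .
$$

Since $\Delta=Y^{-1/2}(G-G_0)Y^{-1/2}$, these bounds give $\|P^\perp\Delta P^\perp\|_V\le2$ and $\|P\Delta P\|_V\le24$.

Let $a=\|\Delta\|_V$. The inequalities $S\preceq(1+a)V$ and $S_0\preceq V$ imply

$$
\|G^{1/2}Y^{-1/2}V^{-1/2}\|\le\sqrt{1+a},\qquad \|G_0^{1/2}Y^{-1/2}V^{-1/2}\|\le1 .
$$

Factor $G-I=(G^{1/2}-I)(G^{1/2}+I)$, and factor $G_0-I$ in the same way. Eq. (B1) then gives

$$
\|P\Delta\|_V\le\frac{\sqrt2}{\beta}\,\|(G-G_0)Y^{-1/2}V^{-1/2}\|_2\le2\big(\sqrt{1+a}+3\big).
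$$

Finally, $\Delta=P^\perp\Delta P^\perp+P\Delta+\Delta P-P\Delta P$. Thus $a\le38+4\sqrt{1+a}$, which forces $a\le80$. $\square$

## Appendix C: Adaptive Protocols

We use the following standard bound [16]. Let $\widehat\Sigma$ be the sample covariance of $N\ge M+x$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^{2M}$. With probability at least $1-2e^{-x}$,

$$
\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|\le C\sqrt{(M+x)/N}. \tag{C1}
$$

### 1. Variance of the Determinant Estimator

We prove Lemma 5. Let $\mathcal A_k$ project onto antisymmetric $k$-tensors, so that $e_k(Z)=\operatorname{Tr}(\mathcal A_kZ^{\otimes k})$. The polynomial $p(Z)=\det(Z-I)$ has degree $2M\le N$. It therefore has a unique *polar form*: a symmetric function of $Z_1,\dots,Z_N$, affine in each argument, that equals $p(Z)$ when all arguments equal $Z$. We evaluate this form at $Z_i=\mathbf z_i\mathbf z_i^{\mathsf T}$ in two ways.

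First, $p(Z)=\sum_k(-1)^ke_k(Z)$. The polar form of $e_k$ averages $\operatorname{Tr}[\mathcal A_k(Z_{i_1}\otimes\dots\otimes Z_{i_k})]$ over distinct indices. Terms with a repeated index vanish, because each $Z_i$ has rank one. The average is therefore $e_k(W)(N-k)!/N!$, and the polar form of $p$ equals $\widetilde D$.

Second, $p(Z)=\det A\,\sum_ke_k\big(A^{-1/2}(Z-A-I)A^{-1/2}\big)$. This gives the claimed expansion, with

$$
U_k=\binom Nk^{-1}\sum_{i_1<\dots<i_k}\operatorname{Tr}[\mathcal A_k(\xi_{i_1}\otimes\dots\otimes\xi_{i_k})],\qquad \xi_i=A^{-1/2}(Z_i-A-I)A^{-1/2}.
$$

The $\xi_i$ are independent and centered, so terms with different index sets are uncorrelated.

Put $\Sigma=S+I$. For symmetric $H$,

$$
\operatorname{Var}(\mathbf z^{\mathsf T}H\mathbf z)=2\operatorname{Tr}(H\Sigma H\Sigma)+4\mathbf m^{\mathsf T}H\Sigma H\mathbf m\le2\operatorname{Tr}[H(A+I)H(A+I)].
$$

With $B=I+A^{-1}$, it follows by symmetrization that $\mathbb E[\operatorname{Tr}(H\xi_i)]^2\le2\|B^{1/2}HB^{1/2}\|_2^2$ for every real $H$. Tensor powers preserve inequalities between positive semidefinite quadratic forms. Hence

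$$
\mathbb E\big(\operatorname{Tr}[\mathcal A_k(\xi_1\otimes\dots\otimes\xi_k)]\big)^2\le2^k\|(B^{1/2})^{\otimes k}\mathcal A_k(B^{1/2})^{\otimes k}\|_2^2=2^ke_k(B^2)\le\frac{(2v)^k}{k!}.
$$

The last step uses $\operatorname{Tr}B^2\le v$, which holds because $A\succeq S$. Since $k\le2M\le N/2$, we conclude that $\mathbb EU_k^2\le(2v)^k(N-k)!/N!\le(4v/N)^k$. $\square$

### 2. Unsqueezing

We prove Lemma 6. For $A\succ0$, define $\Gamma(A)=A\,\#\,(A^\circ)^{-1}$, where $\#$ is the matrix geometric mean. This mean is monotone in both arguments and commutes with congruences [17]. If $F$ brings $A$ to Williamson form, then $F\Gamma(A)F^{\mathsf T}=I$. Thus $\Gamma(A)$ is the covariance matrix of a pure state, and $FSF^{\mathsf T}$ has the same eigenvalues as $\Gamma(A)^{-1}S$.

In each round, use centered heterodyne differences and Eq. (C1) to find $A$ with $\frac12(S+I)\preceq A\preceq2(S+I)$, with failure probability at most $1/(100\ell)$. Apply the corresponding $F$ to all later copies. Since $S^\circ\succeq S^{-1}$,

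$$
\Gamma(A)\preceq2\,\big[(S+I)\,\#\,(S^{-1}+I)^{-1}\big]=2S^{1/2}.
$$

Hence $S^{-1/2}\Gamma(A)S^{-1/2}\preceq2S^{-1/2}$. The round therefore replaces each ordered eigenvalue $s_j$ by a number at most $2\sqrt{s_j}$. Induction completes the proof. $\square$

### 3. Correction by Photon Counting

We prove the upper bound of Theorem 3. Let $N=\lceil C_1(\epsilon^{-2}+M/\epsilon)\rceil$, $\zeta=N^{-1/2}+M/N$ and $b=\sqrt D$. The argument uses a fixed number of Markov bounds and applications of Eq. (C1). We choose their constants, independently of $C_1$, so that all of them and Lemma 6 hold together with probability at least $3/4$. We then take $C_1$ large.

**Choice of Frame.** After $\ell(\Lambda)$ rounds of Lemma 6, we have $\|S^{-1}\|\le8$, so $S+I\preceq9S$. A further $N$ centered samples give $A$ with

$$
(1-\eta)S\preceq A\preceq(1+\eta)S,\qquad \eta=C\sqrt{M/N}\le1/2 .
$$

Apply the unitary that brings $A$ to Williamson form.

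To bound the eigenvalues of $\Gamma(A)^{-1}S$, we compute in the Williamson frame of $S$. There $S^\circ=S$, $I\preceq S\preceq bI$ and $\Gamma(S)=I$. By monotonicity, the spectrum of $\Gamma=\Gamma(A)$ lies in $[1/r,r]$, where $r=\sqrt{(1+\eta)/(1-\eta)}\le2$. Since $\Gamma^\circ=\Gamma^{-1}$, Eq. (1) gives

$$
\operatorname{Tr}(S\Gamma^{-1})=\tfrac12\operatorname{Tr}[S(\Gamma+\Gamma^{-1})]\le(1+\eta^2)(2M+2b-2).
$$

In the new frame, which we use from now on,

$$
\tfrac12I\preceq S\preceq2bI,\qquad t:=\operatorname{Tr}(S-I)\le C(b+M^2/N). \tag{C2}
$$

**Photon Counting.** For any physical $\Gamma$, the identity $(\Gamma-I)^2=\Gamma(\Gamma+\Gamma^{-1}-2I)$ and Eq. (1) imply

$$
\|\Gamma-I\|_2^2\le2\|\Gamma\|\operatorname{Tr}(\Gamma-I). \tag{C3}
$$

Each platform interferes two of its copies on balanced beam splitters. The difference port carries a centered Gaussian state with the same covariance matrix $\Gamma_\tau$. Its total photon number has mean $\frac14\operatorname{Tr}(\Gamma_\tau-I)$ and variance $\frac18\operatorname{Tr}(\Gamma_\tau^2-I)$.

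We have $\Gamma_\tau\preceq2S$ and $0\le\operatorname{Tr}(\Gamma_\tau-I)\le2t$, so Eq. (C3) bounds this variance by $Cbt$. Let $\widetilde t$ be twice the sum of the two platforms' counts, averaged over $N$ repetitions. It is unbiased for $t$, and

$$
|\widetilde t-t|\le C\sqrt{bt/N}\le Cb\zeta .
$$

**Determinant.** Apply Lemma 5 to $N$ fresh centered samples, and put $\Xi=W/N-S-I$. Here $v\le18M$. Thus $|U_1|\le C\sqrt{M/N}$ and $|\sum_{k\ge2}U_k|\le CM/N$. In particular, $D/2\le\widetilde D\le2D$, and

$$
\log(\widetilde D/D)=\operatorname{Tr}(S^{-1}\Xi)+O(M/N).
$$

Define the corrected estimate $D'$ by $\log D'=\log\widetilde D-\operatorname{Tr}(W/N)+4M+\widetilde t$. Then

$$
\log(D'/D)=\operatorname{Tr}[(S^{-1}-I)\Xi]+(\widetilde t-t)+O(M/N).
$$

The first term is centered, with variance $2\|(S-I)(I+S^{-1})\|_2^2/N$. By Eqs. (C2) and (C3), this is at most $Cbt/N$. Therefore $|\log(D'/D)|\le Cb\zeta$.

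**Displacement.** Let $\overline{\mathbf z}$ be the mean of $N$ fresh uncentered differences, and set $\widetilde q=\overline{\mathbf z}^{\mathsf T}(W/N-I)^{-1}\overline{\mathbf z}$. Write $\mathbf h=S^{-1/2}\overline{\mathbf z}$ and $\Xi_0=S^{-1/2}\Xi S^{-1/2}$. Eq. (C1) gives $\|\Xi_0\|\le C\sqrt{M/N}\le1/2$, so

$$
\widetilde q=|\mathbf h|^2-\mathbf h^{\mathsf T}\Xi_0\mathbf h+O(|\mathbf h|^2M/N).
$$

The vector $\mathbf h$ has mean $S^{-1/2}\mathbf d$ and covariance at most $3I/N$. Hence $\big||\mathbf h|^2-q\big|\le C(\sqrt{q/N}+M/N)$. Given $\mathbf h$, the second term is centered with variance at most $18|\mathbf h|^4/N$. Thus $|\widetilde q-q|\le C\zeta(1+q)$.

**Output.** If $\widetilde D>2/\epsilon^2$, return $0$. This is correct because then $D>\epsilon^{-2}$. Otherwise $b\le2/\epsilon$, and we return $(D')^{-1/2}e^{-\widetilde q/2}$. For large $C_1$, Lemma 1 applies with error parameter $b\epsilon/4\le1/2$, and the final error is at most $\epsilon/2$. $\square$

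## Appendix D: Lower Bounds

The first two arguments use the Bretagnolle–Huber inequality. If a test between two distributions has both error probabilities at most $\delta$, then their relative entropy is at least $\log(1/(4\delta))$. For $\delta\le1/8$, this is at least $\frac14\log(2/\delta)$.

### 1. Nonadaptive Gaussian Measurements

We hide weak noise in a randomly oriented squeezed quadrature, following the tomography lower bounds of Refs. [8,9]. Let $\mathbf v$ be a uniform unit vector in $\mathbb R^{2M}$, and put $\mathbf w=\Omega\mathbf v$ and $\lambda=4ME$. Define

$$
\Gamma=I+(\lambda-1)\mathbf w\mathbf w^{\mathsf T}+(\lambda^{-1}-1)\mathbf v\mathbf v^{\mathsf T},\qquad
\Gamma'=\Gamma+\frac{16\epsilon}{\lambda}\mathbf v\mathbf v^{\mathsf T}.
$$

Both are physical with trace at most $\Lambda$, and $\det\Gamma=1$. Take centered states with $\Gamma_\sigma=\Gamma$ and $\Gamma_\rho\in\{\Gamma,\Gamma'\}$. The two overlaps are $1$ and $(1+8\epsilon)^{-1/2}<1-2\epsilon$, so a successful protocol distinguishes the two cases.

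Up to post-processing, a single-copy Gaussian measurement samples from $\mathcal N(0,(\Gamma_\rho+\Gamma_m)/2)$ for some physical $\Gamma_m$, or is a homodyne limit of such measurements [1]. Given $\mathbf v$, the relative entropy per copy of $\rho$ is

$$
\tfrac12[x-\log(1+x)]\le\frac{x^2}4,\qquad x=\frac{16\epsilon}{\lambda}\,\mathbf v^{\mathsf T}(\Gamma+\Gamma_m)^{-1}\mathbf v .
$$

The matrix $\Gamma_m$ dominates a pure covariance matrix, whose eigenvalues occur in reciprocal pairs. It therefore has $M$ orthonormal eigenvectors with eigenvalues at least $1$. Let $y$ be the squared length of the projection of $\mathbf v$ onto their span, and let $p=\mathbf v^{\mathsf T}(I+\Gamma_m)^{-1}\mathbf v$. Then $1-p\ge y/2$. Since $\Gamma\succeq I-\mathbf v\mathbf v^{\mathsf T}$, the Sherman–Morrison formula gives

$$
\mathbf v^{\mathsf T}(\Gamma+\Gamma_m)^{-1}\mathbf v\le\frac p{1-p}\le\frac2y .
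$$

The measurement is chosen independently of $\mathbf v$, so $y\sim\operatorname{Beta}(M/2,M/2)$. For $M\ge5$, we have $\mathbb Ey^{-2}=4(M-1)/(M-4)\le16$. The average relative entropy per copy is thus at most $256\epsilon^2/(ME)^2$. Fatou's lemma extends this bound to homodyne limits.

Reveal $\mathbf v$ and all settings after the measurements. The relative entropies then add over copies, and copies of $\sigma$ contribute nothing. Hence $256\,T_{\rm tot}\,\epsilon^2/(ME)^2\ge\log(1/(4\delta))$, which completes Theorem 1. $\square$

### 2. General Gaussian Measurements

On Gaussian inputs, any protocol built from Gaussian ancillas, Gaussian unitaries, homodyne detection and classical feedforward can be simulated from one Wigner sample per input copy [18]. We combine this with the vacuum-versus-thermal example of Ref. [8].

Take centered states with $\Gamma_\sigma=I$ and $\Gamma_\rho\in\{I,(1+x)I\}$, where $x=8\epsilon/M$. The overlaps are $1$ and $(1+x/2)^{-M}\le(1+4\epsilon)^{-1}<1-2\epsilon$. One Wigner sample has relative entropy $M[x-\log(1+x)]\le32\epsilon^2/M$. By data processing, $32\,T_{\rm tot}\,\epsilon^2/M\ge\log(1/(4\delta))$, which completes Theorem 2. $\square$

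### 3. Arbitrary LOCC Protocols

For the $\epsilon^{-2}$ term, let $\sigma$ be the vacuum, and let $\rho$ be coherent with amplitude $1$ or $1-4\epsilon$ in one mode. For small $\epsilon$, the overlaps differ by more than $2\epsilon$. The two $N$-copy states have squared overlap $e^{-16N\epsilon^2}$, so distinguishing them requires $N\ge c/\epsilon^2$.

This also proves the $M/\epsilon$ term for bounded $M$. We may therefore assume $m:=\lfloor M/2\rfloor\ge1000$. Following the strategy of Ref. [3], we compare correlated and independent weak perturbations of a fixed state. Here the perturbations must keep the states Gaussian.

By taking medians, assume that the failure probability is at most $0.01$. Put $s=100\epsilon$, and suppose for contradiction that each platform uses $N\le c_0m/s$ copies, where $c_0$ is a small constant.

**Hard States.** For $Z\in\mathbb C^{m\times m}$ with $\|Z\|_2^2=s$, define the pure Gaussian state

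$$
|\psi_Z\rangle=\det(I-ZZ^\dagger)^{1/2}\exp\Big(\sum_{j,k}Z_{jk}a_j^\dagger a_{m+k}^\dagger\Big)|0\rangle .
$$

Its mean number of photon pairs is $\operatorname{Tr}[ZZ^\dagger(I-ZZ^\dagger)^{-1}]\le2s$, so it meets the energy constraint. Uniformly in $m$,

$$
|\langle\psi_Z|\psi_{Z'}\rangle|^2=\frac{\det(I-ZZ^\dagger)\det(I-Z'Z'^\dagger)}{|\det(I-Z^\dagger Z')|^2}=1-2s+2\operatorname{Re}\operatorname{Tr}(Z^\dagger Z')+O(s^2). \tag{D1}
$$

Write $|\psi_Z\rangle^{\otimes N}=w(Z)^{-1/2}\sum_j\phi_j(Z)$, where $w(Z)=\det(I-ZZ^\dagger)^{-N}$. The vector $\phi_j(Z)$ is a homogeneous polynomial of degree $j$ in the entries of $Z$. It takes values in the finite-dimensional sector with $j$ photon pairs.

Below, expectations over $Z$ and $Z'$ use independent uniform measures on the sphere $\|Z\|_2^2=s$. We consider two priors:

- **Prior 0.** $Z$ and $Z'$ are independent, each with density $w/\mathbb Ew$.
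- **Prior 1.** $Z$ has density $w^2/\mathbb Ew^2$, and $Z'=e^{i\varphi}Z$ with $\varphi$ uniform.

These densities cancel the normalization factors of the states. Let $p_0,p_1$ be the probabilities of the event $\widetilde f<1-3s/2$ under the two priors, and set $\kappa=(\mathbb Ew)^2/\mathbb Ew^2$.

**Normalization.** We have $Ns\le\log w\le Ns+Ns\|Z\|^2$. Write $Z=\sqrt s\,G/\|G\|_2$, where $G$ has independent standard complex Gaussian entries. The norm $\|G\|_2$ is independent of $Z$, and $\mathbb E\|G\|_2^2=m^2$. Jensen's inequality gives

$$
\kappa^{-1}\le\mathbb E\,e^{2Ns\|Z\|^2}\le\mathbb E\,e^{2Ns^2\|G\|^2/m^2}\le\mathbb E\,e^{2c_0\|G\|^2/m}.
$$

The variable $\|G\|^2/m$ has exponential tails uniformly in $m$ [16]. Thus $\kappa\ge0.99$ for small $c_0$.

**Consequences of Accuracy.** We have $\mathbb E|\operatorname{Tr}Z^\dagger Z'|^2=s^2/m^2$. By the Markov and Cauchy–Schwarz inequalities, Prior 0 gives the event $|\operatorname{Tr}Z^\dagger Z'|>s/8$ probability at most $8/(\kappa m)<0.01$. Under Prior 1, $\cos\varphi\ge1/2$ with probability $1/3$. For small $\epsilon$, Eq. (D1) therefore implies

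$$
p_0\ge0.98,\qquad p_1\le\tfrac23+0.01. \tag{D2}
$$

**Consequences of Locality.** Let $0\preceq\mathcal T\preceq I$ be the measurement operator of the event $\widetilde f<1-3s/2$. Define

$$
t_{jk}(Z,Z')=\langle\phi_j(Z)\otimes\phi_k(Z')|\,\mathcal T\,|\phi_j(Z)\otimes\phi_k(Z')\rangle .
$$

Averaging over phases removes all coherences between sectors, so

$$
p_0=\frac{\sum_{j,k}\mathbb E\,t_{jk}(Z,Z')}{(\mathbb Ew)^2},\qquad p_1=\frac{\sum_{j,k}\mathbb E\,t_{jk}(Z,Z)}{\mathbb Ew^2}.
$$

Because the protocol is LOCC, the compression of $\mathcal T$ to each pair of sectors is separable. Thus $t_{jk}(Z,Z')$ is a sum of terms $|P(Z)|^2|P'(Z')|^2$, where $P,P'$ are homogeneous polynomials of degrees $j,k$.

Bombieri's inequality [19], in its Gaussian form, states that such polynomials satisfy

$$
\mathbb E|P(G)P'(G)|^2\ge\mathbb E|P(G)|^2\;\mathbb E|P'(G)|^2 .
$$

Dividing by the radial moments $\mathbb E\|G\|_2^{2j}=m^2(m^2+1)\cdots(m^2+j-1)$ gives

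$$
\mathbb E\,t_{jk}(Z,Z)\ge\prod_{i=0}^{k-1}\frac{m^2+i}{m^2+j+i}\;\mathbb E\,t_{jk}(Z,Z')\ge\Big(1-\frac{jk}{m^2}\Big)\mathbb E\,t_{jk}(Z,Z').
$$

Let $\pi_j$ be the probability under Prior 0 that one platform holds $j$ pairs. Then $\mathbb E\,t_{jk}(Z,Z')\le(\mathbb Ew)^2\pi_j\pi_k$, and $\sum_jj\pi_j\le2Ns\le2c_0m$. Summing over sectors yields

$$
p_1\ge\kappa\,(p_0-4c_0^2).
$$

For small $c_0$, this contradicts Eq. (D2). Hence $N\ge cM/\epsilon$, which completes Theorem 3. $\square$
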